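# Exact Local Rates of Sequential Convex Programming for a Class of Problems with Nonunique Multipliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Sequential Convex Programming (SCP) and Sequential Convex Quadratic Programming (SCQP) share a local convergence rate when the active constraint gradients are independent and strict complementarity holds. This rate is given by two matrix inequalities that involve the Lagrange multiplier. We study the case of a nonunique multiplier. We assume the Mangasarian–Fromovitz condition, and that on the span of the critical cone the Hessian approximation is positive definite and the same for all multipliers. The methods then still share a rate. Let $\alpha_-$ and $\alpha_+$ be the largest relative overestimate of the curvature along a critical direction, when each direction is paired with its best, respectively worst, multiplier. We prove that the rate is exactly the point of $[\alpha_-,\alpha_+]$ closest to $1/2$, provided that every relative underestimate is at most this number and less than one. A second formula covers a range of problems with dominant underestimation whose critical cone is a subspace. Examples show that neither the proviso nor the independence of the multiplier can be dropped, and that the methods can converge although the matrix inequalities predict divergence for every multiplier.

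## I. Introduction

We consider nonlinear programs (NLP) of the form

$$
\min_{w\in\mathbb R^n}\ \phi_0(F_0(w))\quad\text{s.t.}\quad \phi_i(F_i(w))\le0,\ \ i=1,\dots,q,\qquad g(w)=0, \tag{1}
$$

where the $\phi_i$ are convex, $g$ takes values in $\mathbb R^p$, and all functions are twice continuously differentiable. SCP linearizes $F_i$ and $g$ and solves the resulting convex problem. SCQP linearizes all constraints and moves the curvature of the $\phi_i$ into a quadratic objective.

Messerer and Diehl [9] proved that the local rate of both methods is the smallest $\alpha$ with

$$
-\alpha\widetilde B\preceq\widetilde E\preceq\alpha\widetilde B. \tag{2}
$$

Here $\widetilde B$ is the reduced approximation of the Hessian of the Lagrangian and $\widetilde E$ is its error. They assume $\widetilde B\succ0$, the linear independence constraint qualification (LICQ) and strict complementarity.

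Without LICQ, there may be many multipliers, each with its own version of (2). The iteration need not be differentiable, and the active set need not settle. One might expect the rate to be the best or the worst of the values given by (2). In general it is neither.

### A. Contribution and related work

We replace LICQ and strict complementarity by the Mangasarian–Fromovitz constraint qualification (MFCQ). We require the Hessian approximation, but not its error, to be independent of the multiplier on the span of the critical cone, and positive definite there. Theorem 1 shows that the methods have a common rate, which is the growth rate of an explicit homogeneous map. This contains the rate formula of [9]. Our main contribution is a closed form for the rate under a one-sided bound on the Hessian error. If that bound is strict and the rate is below one, an open set of initial guesses converges with exactly this rate.

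Linear convergence of SCP goes back to Tran-Dinh and Diehl [13], and (2) was first obtained for SCQP by Verschueren et al. [14]. The survey [10] extends (2) to Sequential Quadratically Constrained Quadratic Programming (SQCQP), which we also cover. A recent version for general SQP-type methods [5, Thm. 3] still assumes LICQ and strict complementarity.

For nonunique multipliers, Anitescu [1] proved linear convergence of an exact penalty SQP method under MFCQ and quadratic growth. Drusvyatskiy and Lewis [4] proved linear convergence of the prox-linear method under an error bound. Neither result identifies the exact rate.

Min-max problems describing the sensitivity of solutions under MFCQ are due to Shapiro [12], see also [3], and our limit map is of this kind. The factor $1/2$ is familiar from Newton-type methods attracted to critical multipliers [7]. Our proof adapts the monotonicity of Rayleigh quotients in the power method. Its new ingredient, Lemma 4, remains valid when the multiplier changes from step to step.

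### B. Notation and Preliminaries

Set $f_i=\phi_i\circ F_i$ for $i\le q$, and $f_{q+j}=g_j$. All multipliers are collected in $y\in\mathbb R^{q+p}$, with the convention $y_0=1$. The superscript "lin" denotes linearization at the current iterate, $J_i$ is the Jacobian of $F_i$, and $\|\cdot\|$ is the Euclidean norm. For a symmetric matrix we write $M[u]=u^\top Mu$.

Throughout, $w^*$ is a local minimizer of (1) satisfying MFCQ, with active inequalities $\mathcal A$. Its multiplier set $Y$ is then a nonempty compact polytope [3]. Gradients without an argument are taken at $w^*$. For $z=(w,y)$, let $e=w-w^*$ be the primal error and $D(z)$ the distance to $\{w^*\}\times Y$. Inequality multipliers are always nonnegative, also in initial guesses.

The critical cone is

$$
\mathcal C=\{u:\ \nabla f_i^\top u\le0\ \text{ for } i\in\mathcal A\cup\{0\},\ \ \nabla g^\top u=0\},
$$

and $L$ is its span. The existence of a multiplier implies $\nabla f_0^\top u=0$ on $\mathcal C$. We exclude the trivial case $\mathcal C=\{0\}$.

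## II. Sequential Convex Programming

Given $z_k$, each method in this paper takes as $z_{k+1}$ an arbitrary primal-dual solution of a convex problem

$$
\min_w\ m_0(w)\quad\text{s.t.}\quad m_i(w)\le0\ \ (1\le i\le q),\qquad m_i(w)=0\ \ (i>q), \tag{3}
$$

with $m_i=f_i^{\rm lin}$ for $i>q$. For SCP, $m_i=\phi_i\circ F_i^{\rm lin}$ for $i\le q$.

Let $B_i(w)=J_i(w)^\top\nabla^2\phi_i(F_i(w))J_i(w)$ for $i\le q$, and $B_i=0$ otherwise. The Hessian of the Lagrangian, its approximation and the error are

$$
\Lambda_y=\sum_{i\ge0}y_i\nabla^2f_i(w^*),\qquad B_y=\sum_{i\ge0}y_iB_i(w^*),\qquad E_y=\Lambda_y-B_y .
$$

*Assumption 1:* The forms $B_y$, $y\in Y$, coincide on $L$ and are positive definite there.

The forms coincide whenever the multipliers of the constraints with nonaffine $\phi_i$ are unique. This holds under LICQ. It also holds for the constrained Gauss–Newton method, where $\phi_1,\dots,\phi_q$ are affine.

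We equip $L$ with the inner product $\langle u,v\rangle=u^\top B_yv$ and its norm $|\cdot|$. Define self-adjoint operators $S_y$ on $L$ by

$$
\langle S_yu,v\rangle=-u^\top E_yv .
$$

They form a compact polytope $\mathcal S=\{S_y:y\in Y\}$. The role of the Jacobian of the iteration will be taken by the map $T:\mathcal C\to\mathcal C$,

$$
Td=\arg\min_{v\in\mathcal C}\ \max_{S\in\mathcal S}\ \big(|v|^2-\langle Sd,2v-d\rangle\big). \tag{4}
$$

*Lemma 1:* The map $T$ is well defined, continuous and positively homogeneous. A vector $v\in\mathcal C$ equals $Td$ if and only if some $S\in\mathcal S$ satisfies

$$
\langle v-Sd,u\rangle\ge0\ \ \text{for all }u\in\mathcal C,\qquad \langle v-Sd,v\rangle=0, \tag{5a}
$$

$$
\langle Sd,2v-d\rangle\le\langle S'd,2v-d\rangle\ \ \text{for all }S'\in\mathcal S. \tag{5b}
$$

*Proof:* The function in (4) is strongly convex in $v$ and affine in $S$, and $\mathcal S$ is compact and convex. Hence a saddle point exists and its first component is unique. Conditions (5) are the saddle point conditions. They are invariant under positive scaling of $(d,v)$, imply $|v|\le|Sd|$, and are preserved in the limit. Homogeneity and continuity follow. ∎

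## III. Sequential Convex Quadratic Programming

SCQP uses $m_i=f_i^{\rm lin}$ for $i\ge1$, together with

$$
m_0(w)=f_0^{\rm lin}(w)+\tfrac12\sum_{i\ge0}y_{k,i}B_i(w_k)[w-w_k].
$$

SQCQP uses $m_i(w)=f_i^{\rm lin}(w)+\frac12B_i(w_k)[w-w_k]$ for all $i$.

In all three methods, $m_i$ has the same value and gradient as $f_i$ at $w_k$. Moreover, if $z_k\to(w^*,\bar y)$ with $\bar y\in Y$, and $w\to w^*$, then $\nabla^2m_i(w)$ tends to a matrix $M_i$. The sum $M_y=\sum_{i\ge0}y_iM_i$ equals $B_y$ for SCP and SQCQP, and $B_{\bar y}$ for SCQP. Under Assumption 1, therefore,

$$
u^\top M_yv=\langle u,v\rangle\qquad\text{for all }u,v\in L,\ y\in Y. \tag{6}
$$

*Lemma 2:* Under Assumption 1, problem (3) has primal-dual solutions whenever $D(z_k)$ is small. As $D(z_k)\to0$, also $D(z_{k+1})\to0$, uniformly in the choice of solution.

*Proof:* Since $Y$ is compact, it suffices to consider $z_k\to\bar z\in\{w^*\}\times Y$. The subproblem at $\bar z$ has the same values and gradients at $w^*$ as (1). It thus satisfies MFCQ and has the same multipliers and critical cone. By (6), $w^*$ is a strict local minimizer of this convex problem, and so it is the only solution.

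By MFCQ, the subproblems at $z_k$ have feasible points that tend to $w^*$ [11]. Their minimizers over a fixed closed ball around $w^*$ therefore tend to $w^*$. By convexity, these are eventually global minimizers, and there are no others. Finally, MFCQ is stable under perturbation, so multipliers exist, are bounded, and have their cluster points in $Y$. ∎

## IV. Local Convergence Analysis

Assumption 1 holds throughout this section, and $C,c$ denote positive constants that may change from line to line. We first show that $T$ describes all three methods to first order. A subscript $+$ marks the next iterate.

*Lemma 3:* If $D(z)$ is small, then $D(z_+)\le C\|e\|$. Consider further a sequence of steps $z\mapsto z_+$ with $D(z)\to0$, and numbers $t\downarrow0$ with $e/t\to d\in\mathbb R^n$. Then all cluster points of $e_+/t$ lie in $\mathcal C$. If $d\in\mathcal C$, then $e_+/t\to Td$.

*Proof:* Suppose first that $e_+/t$ has a limit $v$. Pass to a subsequence on which $z$ converges, $y_+\to y\in Y$, and the set $I$ of inequalities with $y_{+,i}>0$ is constant. By Lemma 2, $I\subset\mathcal A$. With $H_i=\nabla^2f_i(w^*)$, Taylor expansion gives

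$$
\nabla m_i(w_+)=\nabla f_i+t\big(H_id+M_i(v-d)\big)+o(t), \tag{7}
$$

$$
m_i(w_+)=f_i(w^*)+\nabla f_i^\top e_++\tfrac{t^2}2\big(H_i[v]-(H_i-M_i)[v-d]\big)+o(t^2). \tag{8}
$$

Let $N=\sum_{i\ge0}y_{+,i}\nabla f_i$. Stationarity in (3) and (7) yield

$$
N/t\to-\Lambda_yd-M_y(v-d). \tag{9}
$$

By feasibility and (8), $\nabla f_i^\top e_+\le Ct^2$ for $i\in\mathcal A$. For $i\in I$ and for $i>q$ we have $m_i(w_+)=0$, so $\nabla f_i^\top e_+=O(t^2)$. Since $N^\top e_+=O(t^2)$, also $\nabla f_0^\top e_+=O(t^2)$.

Hoffman's error bound for linear systems [6] now provides $\hat e\in\mathcal C$ with $\nabla f_i^\top\hat e=0$ for $i\in I$ and $\|\hat e-e_+\|=O(t^2)$. Thus $v\in\mathcal C$ and $N^\top\hat e=0$. Consequently

$$
N^\top e_+=O(t^3),\qquad N^\top u\le0\ \ \text{for all }u\in\mathcal C. \tag{10}
$$

Now let $d\in\mathcal C$. By (6) and (9), $N^\top u/t\to-\langle v-S_yd,u\rangle$ for $u\in L$. Hence (10) gives (5a) with $S=S_y$.

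For any $y'\in Y$, feasibility and complementarity imply

$$
\sum_{i\ge1}(y_i'-y_{+,i})\,m_i(w_+)\le0 .
$$

Insert (8). The constant terms vanish, and the linear terms sum to $-N^\top e_+=O(t^3)$. Dividing by $t^2$ and passing to the limit shows that $y$ maximizes

$$
\Lambda_{y'}[v]-(\Lambda_{y'}-M_{y'})[v-d]=|v|^2-\langle S_{y'}d,2v-d\rangle
$$

over $y'\in Y$. This is (5b), so $v=Td$.

If the bound $\|e_+\|\le C\|e\|$ failed as $D(z)\to0$, we could take $t=\|e_+\|$ and obtain $d=0$, $\|v\|=1$ along a subsequence. This contradicts $T0=0$. Hence $e_+/t$ is always bounded, and the claims about limits follow by passing to subsequences. Stationarity also gives $\|N\|\le C\|e\|$, and Hoffman's bound then yields $\operatorname{dist}(y_+,Y)\le C\|e\|$. ∎

The four numbers that will determine the rate are

$$
\alpha_-=\max_{d\in\mathcal C,\,|d|=1}\ \min_{y\in Y}\,(-E_y[d]),\qquad
\alpha_+=\max_{d\in\mathcal C,\,|d|=1}\ \max_{y\in Y}\,(-E_y[d]),
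$$

$$
\beta_-=\max_{d\in L,\,|d|=1}\ \min_{y\in Y}\,E_y[d],\qquad
\beta_+=\max_{d\in L,\,|d|=1}\ \max_{y\in Y}\,E_y[d].
$$

Let $\bar\alpha$ be the point of $[\alpha_-,\alpha_+]$ closest to $1/2$, that is,

$$
\bar\alpha=\operatorname{median}\big(\alpha_-,\tfrac12,\alpha_+\big). \tag{11}
$$

Under MFCQ, a local minimizer satisfies $\max_{y\in Y}\Lambda_y[d]\ge0$ for all $d\in\mathcal C$ [3]. Hence $\bar\alpha\le1$. Equality is excluded exactly when the second order sufficient condition (SOSC) holds, by which we mean $\max_{y\in Y}\Lambda_y[d]>0$ on $\mathcal C\setminus\{0\}$. Also $\beta_+\ge-\alpha_+$, so $\bar\alpha\le0$ implies $\beta_+\ge|\bar\alpha|$.

For a trial rate $\lambda$, define

$$
U_\lambda(x)=\begin{cases}\lambda|x|^2-\min_{S\in\mathcal S}\langle Sx,x\rangle,&\frac12\le\lambda\le1,\\[1mm] \lambda|x|^2-\max_{S\in\mathcal S}\langle Sx,x\rangle,&0<\lambda<\frac12.\end{cases}
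$$

By (11), $U_\lambda$ is positive on $\mathcal C\setminus\{0\}$ if $\lambda>\bar\alpha$, and takes a negative value on $\mathcal C$ if $\lambda<\bar\alpha$. The next inequality will give both upper and lower bounds on the rate.

*Lemma 4:* For all $d\in\mathcal C$ and $0<\lambda\le1$,

$$
U_\lambda(Td)+(\lambda-\beta_+)\,|Td-\lambda d|^2\le\lambda^2U_\lambda(d). \tag{12}
$$

*Proof:* Let $v=Td$ and let $S$ be as in (5). From (5a),

$$
\langle Sd,v\rangle=|v|^2,\qquad\langle Sd,d\rangle\le\langle v,d\rangle .
$$

For any $S'\in\mathcal S$, we have $\langle S'x,x\rangle\ge-\beta_+|x|^2$ on $L$. With $x=v-\lambda d$, this reads

$$
2\lambda\langle S'd,v\rangle\le\langle S'v,v\rangle+\lambda^2\langle S'd,d\rangle+\beta_+|v-\lambda d|^2 .
$$

Multiplying (5b) by $\lambda$ therefore gives

$$
2\lambda|v|^2-\lambda\langle Sd,d\rangle\le\langle S'v,v\rangle-\lambda(1-\lambda)\langle S'd,d\rangle+\beta_+|v-\lambda d|^2 .
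$$

Add to this the inequality $\lambda|v-\lambda d|^2\le\lambda|v|^2-2\lambda^2\langle Sd,d\rangle+\lambda^3|d|^2$. The result is

$$
\begin{aligned}
&\lambda|v|^2-\langle S'v,v\rangle+(\lambda-\beta_+)|v-\lambda d|^2\\
&\qquad\le\lambda^3|d|^2-\lambda(2\lambda-1)\langle Sd,d\rangle-\lambda(1-\lambda)\langle S'd,d\rangle .
\end{aligned}\tag{13}
$$

The coefficients $\lambda(2\lambda-1)$ and $\lambda(1-\lambda)$ sum to $\lambda^2$.

If $\lambda\ge1/2$, both are nonnegative. The right side of (13) is then at most $\lambda^2U_\lambda(d)$ for every $S'$. Choosing $S'$ to minimize $\langle S'v,v\rangle$ gives (12).

If $\lambda<1/2$, choose $S'$ to maximize $\langle S'd,d\rangle$. The first coefficient is now negative, so replacing $S$ by $S'$ does not decrease the right side, and turns it into $\lambda^2U_\lambda(d)$. On the left, $\lambda|v|^2-\langle S'v,v\rangle\ge U_\lambda(v)$. ∎

We also need two facts about eigenvectors.

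*Lemma 5:*

(i) Let $\Sigma$ consist of $1/2$ and all $\lambda>0$ such that $Td=\lambda d$ for some nonzero $d\in\mathcal C$. Then $\Sigma$ is finite.

(ii) Let $\mathcal P$ be a nonempty compact convex set of self-adjoint operators on $L$. Let $d$ maximize $\min_{S\in\mathcal P}\langle Sd,d\rangle$ over the unit vectors of $\mathcal C$, with value $\theta$. Then some $S\in\mathcal P$ satisfies $\langle Sd,d\rangle=\theta$ and $\langle\theta d-Sd,u\rangle\ge0$ for all $u\in\mathcal C$.

*Proof:* (i) The triples $(\lambda,d,S)$ with $\lambda>0$, $d\in\mathcal C$ and $|d|=1$ that satisfy (5) for $v=\lambda d$ form a semialgebraic set. If $\Sigma$ were infinite, it would contain an interval. By semialgebraic choice [2], there would be a $C^1$ selection $(d(\lambda),S(\lambda))$ on an open subinterval not containing $1/2$.

By (5a), $\lambda=\langle Sd,d\rangle$. Differentiating gives

$$
1=\langle\dot Sd,d\rangle+2\langle Sd,\dot d\rangle .
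$$

By (5b), $S(\lambda)$ minimizes or maximizes $S'\mapsto\langle S'd(\lambda),d(\lambda)\rangle$ over $\mathcal S$, so the first term vanishes. By (5a), $d(\lambda)$ minimizes $u\mapsto\langle\lambda d-Sd,u\rangle$ over $\mathcal C$, so $\langle Sd,\dot d\rangle=\lambda\langle d,\dot d\rangle=0$. This is a contradiction.

(ii) The function $x\mapsto\min_{S\in\mathcal P}\langle Sx-\theta x,x\rangle$ is nonpositive on $\mathcal C$ and zero at $d$. Let $\mathcal P_d$ be the compact convex set of minimizing operators at $d$. For $u\in\mathcal C$, the directional derivative at $d$ along $u$ is nonpositive. By Danskin's formula [3], this means $\min_{S\in\mathcal P_d}\langle Sd-\theta d,u\rangle\le0$. The minimax theorem on $\mathcal P_d\times\{u\in\mathcal C:|u|\le1\}$ provides a single $S$ that works for all $u$. ∎

Since the iteration may have no Jacobian, we define the *local rate* of a method as

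$$
\alpha=\lim_{k\to\infty}c_k^{1/k},\qquad c_k=\limsup_{D(z_0)\downarrow0}\frac{D(z_k)}{D(z_0)},
$$

where the upper limit includes all choices of subproblem solutions. For a differentiable iteration with a unique multiplier, $\alpha$ is the spectral radius of the Jacobian.

*Theorem 1:* Let $w^*$ be a local minimizer of (1) satisfying MFCQ and Assumption 1.

(a) SCP, SCQP and SQCQP have the same local rate

$$
\alpha=\lim_{k\to\infty}\tau_k^{1/k},\qquad\tau_k=\max_{d\in\mathcal C,\,|d|=1}|T^kd| .
$$

If $\alpha<\lambda<1$, then $D(z_k)\le C\lambda^kD(z_0)$ for all $k$ whenever $D(z_0)$ is small.

(b) Always $\alpha\ge\bar\alpha$. If $\beta_+<1$, then $\alpha\le\max(\bar\alpha,\beta_+)$. In particular, if $\beta_+<1$ and $\beta_+\le\bar\alpha$, then

$$
\alpha=\operatorname{median}\big(\alpha_-,\tfrac12,\alpha_+\big). \tag{14}
$$

(c) If $\mathcal C$ is a subspace, then $\alpha\ge\beta_-$. If in addition $\beta_->0$ and $\beta_-(\beta_--\alpha_+)\ge\frac12$, then $\alpha=\beta_-$.

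(d) Assume SOSC and $\beta_+<1$. For a sequence of iterates with $D(z_k)\to0$, let $\rho=\limsup\|e_k\|^{1/k}$. If $\rho>\max(\beta_+,0)$, then this upper limit is a limit and lies in the finite set $\Sigma$. If moreover $\rho\ne1/2$, then

$$
e_{k+1}=\rho\,e_k+o(\|e_k\|).
$$

Finally, if $\beta_+<\bar\alpha$, there are $d\in\mathcal C$ with $\|d\|=1$ and $\delta>0$ such that $\rho=\bar\alpha$ whenever $D(z_0)<\delta$ and $\big\|e_0/\|e_0\|-d\big\|<\delta$.

*Proof:* *(a)* By homogeneity, $\tau_{k+j}\le\tau_k\tau_j$, so $\lim\tau_k^{1/k}$ exists.

Start at $z_0=(w^*+td,y)$ with $d\in\mathcal C$ and $y\in Y$. Lemma 3 gives $e_k/t\to T^kd$ as $t\downarrow0$. Hence $c_k\ge c\,\tau_k$.

For arbitrary starting points, put $t=D(z_0)$. Along a subsequence, $e_1/t$ tends to some $d\in\mathcal C$ with $|d|\le C$, and then $e_{k-1}/t\to T^{k-2}d$. Since $D(z_k)\le C\|e_{k-1}\|$, we obtain $c_k\le C\tau_{k-2}$. The constants do not depend on $k$, which proves the formula.

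If $\alpha<\lambda<1$, fix $K$ with $c_K<\lambda^K$. Near the solution set, every $K$ steps reduce $D$ by the factor $\lambda^K$. Lemma 3 bounds the steps in between.

*(b)* For the lower bound we may assume $\bar\alpha>0$. Let $S_0\in\mathcal S$ attain $\alpha_+$, and set

$$
\mathcal P_s=(1-s)S_0+s\mathcal S\subset\mathcal S,\qquad 0\le s\le1 .
$$

The value $\theta(s)$ from Lemma 5(ii) is continuous, with $\theta(0)=\alpha_+$ and $\theta(1)=\alpha_-$. Choose $s$ with $\theta(s)=\bar\alpha$, taking $s=1$ if $\bar\alpha>1/2$ and $s=0$ if $\bar\alpha<1/2$. The lemma gives $d$ and $S$ for which $v=\bar\alpha d$ satisfies (5a).

Condition (5b) asks that $S$ minimize $(2\bar\alpha-1)\langle Sd,d\rangle$ over $\mathcal S$. For $\bar\alpha>1/2$ this holds because $\langle Sd,d\rangle$ is the minimum over $\mathcal P_1=\mathcal S$. For $\bar\alpha<1/2$ it holds because $\langle Sd,d\rangle=\alpha_+$. For $\bar\alpha=1/2$ it is void. Thus $Td=\bar\alpha d$ and $\alpha\ge\bar\alpha$.

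For the upper bound, let first $\max(\bar\alpha,\beta_+)<\lambda<1$. Then $\lambda>0$, and $U_\lambda$ is comparable to $|\cdot|^2$ on $\mathcal C$. By (12), $\tau_k\le C\lambda^k$.

It remains to treat $\bar\alpha=1$. Here $U_1\ge0$ on $\mathcal C$, and summing (12) with $\lambda=1$ gives

$$
(1-\beta_+)\sum_{k\ge0}|T^{k+1}d-T^kd|^2\le U_1(d).
$$

Hence $\tau_k=O(\sqrt k)$ and $\alpha\le1$.

*(c)* We may assume $\beta_->0$. Lemma 5(ii) with $\mathcal P=-\mathcal S$ gives a unit vector $d$ and an operator $S\in\mathcal S$ that maximizes $\langle Sd,d\rangle$ and satisfies $Sd=-\beta_-d$. Then (5) holds for $v=-\beta_-d$. On a subspace $T$ is odd, so $T^kd=(-\beta_-)^kd$ and $\alpha\ge\beta_-$.

Now put $\Delta=\beta_--\alpha_+$ and assume $2\beta_-\Delta\ge1$. Since $\alpha_+\ge-\beta_-$, we have $0<\Delta\le2\beta_-$, and hence $\beta_-\ge1/2$. It suffices to show that $v=Td$ satisfies $|v|\le\beta_-$ for every unit vector $d$.

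Write $v=d/2+r\,u$ with $|u|=1$ and $r\ge0$. We may assume $r>0$. Set $\xi=(1+\langle u,d\rangle)/2\in[0,1]$. The component of $v$ orthogonal to $u$ is that of $d/2$, so

$$
|v|^2=\langle v,u\rangle^2+\xi(1-\xi).
$$

If $\langle v,u\rangle\le0$, then $\langle d,u\rangle/2\le\langle v,u\rangle\le0$, and so $|v|\le1/2$.

Otherwise, choose $S'\in\mathcal S$ with $-\langle S'(u-d),u-d\rangle\le\beta_-|u-d|^2$. On a subspace, (5a) means $v=Sd$. By (5b) and polarization,

$$
0<\langle v,u\rangle\le\langle S'd,u\rangle\le\tfrac14\big(\alpha_+|u+d|^2+\beta_-|u-d|^2\big)=\beta_--\xi\Delta .
$$

Therefore

$$
|v|^2\le\beta_-^2+\xi\Big((1-\xi)(1-2\beta_-\Delta)+\xi\Delta(\Delta-2\beta_-)\Big)\le\beta_-^2 .
$$

*(d)* By (a) and (b), $\rho\le\alpha\le\max(\bar\alpha,\beta_+)<1$. Let $\epsilon_k=\|e_k\|$, and let $d_k$ be the Euclidean projection of $e_k$ onto $\mathcal C$. Apply Lemma 3 to two consecutive steps with $t=\epsilon_{k-1}$. Together with the continuity of $T$, this gives

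$$
e_k=d_k+o(\epsilon_{k-1}),\qquad d_{k+1}=Td_k+o(\epsilon_{k-1}),\qquad |d_k|\le C\epsilon_{k-1}, \tag{15}
$$

uniformly as $D(z_{k-1})\to0$.

Call $\lambda$ *regular* if $\max(\beta_+,0)<\lambda<1$ and $\lambda\notin\Sigma$. For regular $\lambda$, compactness and (12) provide $\gamma>0$ such that

$$
U_\lambda(Td)\le\lambda^2U_\lambda(d)-2\gamma\|d\|^2\qquad\text{for all }d\in\mathcal C. \tag{16}
$$

Define $V_k=U_\lambda(d_k)+\gamma\epsilon_{k-1}^2$. By (15) and (16),

$$
V_{k+1}\le\lambda^2V_k-\tfrac12\gamma\lambda^2\epsilon_{k-1}^2 \tag{17}
$$

whenever $D(z_{k-1})$ is small. For a convergent sequence this leaves two possibilities.

1. $V_k\ge0$ for all large $k$. Then (17) gives $\epsilon_k=O(\lambda^k)$, so $\rho\le\lambda$.
2. $V_k<0$ at some index from which on (17) holds. Then $V_k\le-c\lambda^{2k}$ at all later indices. Hence $\liminf\epsilon_k^{1/k}\ge\lambda$, and eventually $U_\lambda(d_k)<0$ and $\epsilon_{k-1}\le C|d_k|$.

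Suppose $\rho>\max(\beta_+,0)$. The second possibility holds for every regular $\lambda<\rho$. Therefore $\epsilon_k^{1/k}\to\rho$, and the error terms in (15) are $o(|d_k|)$.

For regular $\lambda>\rho$, inequality (16) now gives $U_\lambda(d_{k+1})\le\lambda^2U_\lambda(d_k)$ for large $k$. A negative value at such an index would force $\rho\ge\lambda$. Thus eventually $U_\lambda(d_k)\ge0$.

If $\rho\ne1/2$, then $U_\lambda=U_\rho+(\lambda-\rho)|\cdot|^2$ for $\lambda$ near $\rho$. Letting $\lambda$ approach $\rho$ from both sides yields $U_\rho(d_k)=o(|d_k|^2)$. By (15), also $U_\rho(Td_k)=o(|d_k|^2)$. Lemma 4 with $\lambda=\rho$ then gives

$$
Td_k=\rho\,d_k+o(|d_k|).
$$

This proves the expansion of $e_{k+1}$. Any cluster point of $d_k/|d_k|$ is an eigenvector of $T$, so $\rho\in\Sigma$.

Finally, let $\beta_+<\bar\alpha$, which implies $\bar\alpha>0$. Choose a regular $\lambda<\bar\alpha$ with $\Sigma\cap[\lambda,\bar\alpha)=\emptyset$. Choose $d\in\mathcal C$ with $\|d\|=1$ and $U_\lambda(d)<0$. As $D(z_0)\to0$ and $e_0/\epsilon_0\to d$, Lemma 3 and (16) give

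$$
V_1/\epsilon_0^2\to U_\lambda(Td)+\gamma<0 .
$$

For small $\delta$ we therefore have $V_1<0$. By (a), the iterates converge and (17) holds for all $k\ge1$. Hence $\lambda\le\rho\le\bar\alpha$ and $\rho\in\Sigma$, which leaves only $\rho=\bar\alpha$. ∎

## V. Further Considerations

Under LICQ and strict complementarity, $\mathcal C$ is a subspace and $T$ is the linear map $-\widetilde B^{-1}\widetilde E$. Theorem 1(a) then reduces to (2).

Formula (14) shows how the left inequality in (2) changes when the multiplier is not unique. Under the hypotheses of (14), the statement $\alpha\le\lambda$ has the following meaning.

- For $\lambda\ge1/2$: every $d\in\mathcal C$ satisfies $-\lambda|d|^2\le E_y[d]$ for *some* multiplier, which may depend on $d$.
- For $\lambda<1/2$: every $d\in\mathcal C$ satisfies this inequality for *all* multipliers.

The switch comes from the factor $2v-d$ in (4). Along a ray, it changes sign when the error is halved, and this reverses which multiplier the subproblem selects.

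The conditions on $\beta_+$ in (14) hold whenever $E_y\preceq0$ on $L$ for all $y\in Y$. This is the case if $g$ is affine and only concave terms are linearized, as in the convex-concave procedure [8] or for convex keep-out zones. More generally, if Assumption 1 holds and $\beta_+<1$, then SOSC is necessary and sufficient for $\alpha<1$.

The methods can have different rates if $B_y$ depends on the multiplier. Consider

$$
\min_{x,s\in\mathbb R}\ s-\tfrac12x^2\quad\text{s.t.}\quad2x^2-s\le0,\qquad\tfrac52x^2-s\le0,
$$

with $\phi_0,F_1,F_2$ the identity maps. MFCQ holds at the minimizer $0$. SCP iterates $x_{k+1}=x_k/5$. SCQP uses the curvature $b=4y_{k,1}+5y_{k,2}$, which lies near $[4,5]$. For $x_k\neq0$, its step is $x_{k+1}=(1-3/b)x_k$. Since this factor is below $1/2$, only the first constraint is active in the subproblem. From then on $b=4$, so SCQP has rate $1/4$, whereas SCP has rate $1/5$.

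Outside the ranges of (14) and Theorem 1(c), part (a) still determines the rate, but we do not obtain a closed form.

## VI. Illustrative Example

For symmetric $2\times2$ matrices $S_j$, consider

$$
\min_{x\in\mathbb R^2,\ s\in\mathbb R}\ \tfrac12\|x\|^2+s\quad\text{s.t.}\quad-\tfrac12S_j[x]-s\le0,\quad j=1,\dots,q. \tag{18}
$$

We keep the objective as the outer function $\phi_0$ and linearize the constraints. At the origin MFCQ holds and $Y$ is the unit simplex. Moreover, $\mathcal C=\{s=0\}$, the norm $|\cdot|$ is Euclidean, and $\mathcal S$ is the convex hull of the $S_j$. The iteration is exactly $x_{k+1}=Tx_k$.

First let $S_j=\kappa u_ju_j^\top$, where $u_1,u_2,u_3$ are the unit vectors at angles $0^\circ$, $60^\circ$ and $120^\circ$. This choice is in the spirit of the example in [1]. Since

$$
\max_{\|d\|=1}\min_j\,(u_j^\top d)^2=\tfrac14,
$$

the origin is a strict minimizer for $\kappa<4$. For $\kappa\ge0$ we have $\alpha_-=\kappa/4$, $\alpha_+=\kappa$ and $\beta_+=0$. For $\kappa<0$ we have $\alpha_+=0$ and $\beta_-=|\kappa|/4$. Theorem 1 gives the following rates.

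| Range | Local rate $\alpha$ | Obtained from |
|---|---|---|
| $\kappa\le-2\sqrt2$ | $-\kappa/4$ | part (c) |
| $0\le\kappa\le1/2$ | $\kappa$ | (14) |
| $1/2\le\kappa\le2$ | $1/2$ | (14) |
| $2\le\kappa<4$ | $\kappa/4$ | (14) |

Every $S\in\mathcal S$ has trace $\kappa$, so (2) gives at least $|\kappa|/2$ for each multiplier. For $\kappa=\pm3$, it thus predicts divergence with a factor of at least $3/2$, whichever multiplier is used. The methods in fact converge with rate $3/4$.

To see that (14) needs a bound on $\beta_+$, let $K\ge1/2$ and

$$
S_{1,2}=K(P\pm I),\qquad P=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

Then $\alpha_-=\beta_-=0$ and $\alpha_+=2K$. The origin is a strict minimizer and $\bar\alpha=1/2$. Take a unit vector $d$ with $K\,d^\top Pd=1/2$, and set $v=KPd$. Since $\langle d,2v-d\rangle=0$, conditions (5) hold with $S=KP$. The same argument applies to $Pd$, so $T^2d=K^2d$ and $\alpha\ge K$. The rate can therefore exceed both $\bar\alpha$ and $\beta_-$ by an arbitrary amount.

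## VII. Conclusions

Under MFCQ and Assumption 1, SCP, SCQP and SQCQP have a common local rate even if the multiplier is not unique. If $\beta_+<1$ and $\beta_+\le\bar\alpha$, this rate is the median of $\alpha_-$, $1/2$ and $\alpha_+$. It can be smaller than the value of the classical matrix inequalities for every single multiplier. A closed form for SCP with a multiplier-dependent Hessian approximation remains open.
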